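\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}

\title{The Isodiametric Problem for Simple Equilateral Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A40; Secondary 52A10, 52C10}
\keywords{Small polygons, equilateral polygons, simple polygons, maximal perimeter, matchstick graphs}

\begin{document}

\begin{abstract}
We solve the isodiametric perimeter problem for equilateral polygons that are simple but not necessarily convex. For every $n\geq4$, the supremum of the perimeters of simple equilateral $n$-gons of diameter at most one is $n/\sqrt2$ if $n$ is even and $n\sqrt{2/3}$ if $n$ is odd. In a disk of unit radius the corresponding suprema are $n\sqrt2$ and $n\sqrt{5/2}$. These values are attained only for $n=4$.

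The proofs rest on a reduction to convex polygons. If the side of a simple equilateral polygon exceeds its circumradius, then its convex vertices outnumber its reflex vertices by some $\kappa\in\{3,4,5\}$, and its convex hull contains a convex $\kappa$-gon whose sides are at least as long. For even $n\geq6$ this gives the supremum in an arbitrary plane convex body. The same method determines the maximum number of edges of a matchstick graph on $n\geq8$ vertices in a disk of radius $r$, for $1/2<r<1$.
\end{abstract}
\maketitle

\section{Introduction}

How long can the boundary of an equilateral $n$-gon of unit diameter be, if it is only required not to meet itself? A polygon of diameter at most one is called small, and for convex small polygons the question is a century old. Reinhardt~\cite{reinhardt} showed that their perimeter satisfies
\begin{equation}
\label{eq:reinhardt}
L(P)\leq 2n\sin\frac{\pi}{2n},
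\end{equation}
and that equilateral polygons attain this bound whenever $n$ is not a power of two; see also Vincze~\cite{vincze} and Datta~\cite{datta}. The best convex equilateral octagon was found by Audet, Hansen, Messine and Perron~\cite{ahmp}. For higher powers of two, Mossinghoff~\cite{mossinghoff} and Bingane and Audet~\cite{binganeaudet} built convex equilateral polygons within $O(1/n^4)$ of \eqref{eq:reinhardt}. Ayala Hoffmann and Ayala Coppola~\cite{ayala} recently certified five of these as strict local maximisers. Their first order criterion allows competitors that are not convex, and this suggests asking what happens globally when convexity is dropped.

If the boundary may meet itself, the answer is $n$, given by a closed walk on an equilateral triangle. The natural class is therefore that of simple polygons. For simple polygons with arbitrary sides, Brass asked for the largest perimeter in a unit disk (see~\cite{bmp}). Audet, Hansen and Messine~\cite{ahm} answered the question, Dumitrescu~\cite{dumitrescu} gave a shorter proof, and L\'angi~\cite{langi} treated general convex bodies. The extremal polygons in these works collapse onto a segment or a triangle, with one side traversed many times. For simple polygons with prescribed sides, B\"or\"oczky, Kert\'esz and Makai~\cite{bkm} determined the infimum of the area, answering a question of Harborth. We know of no earlier upper bound for the perimeter of a simple equilateral small $n$-gon, for general $n$, other than the trivial bound $n$.

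Our aim is to determine the exact value for every $n$. We prove that, for $n\geq4$, the suprema of the perimeter over simple equilateral $n$-gons are as follows (Theorems~\ref{thm:even} and~\ref{thm:odd}):
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cc}
 & n\text{ even} & n\text{ odd}\\ \hline
\text{diameter at most }1 & n/\sqrt2 & n\sqrt{2/3}\\
\text{contained in a disk of radius }1 & n\sqrt2 & n\sqrt{5/2}
\end{array}
\]
They are attained only for $n=4$, by the square. Thus equal sides prevent the collapse just described, and the best possible side length depends on $n$ only through its parity. Figure~\ref{fig:examples} shows polygons that approach the suprema. For even $n\geq6$ we also solve the problem in every plane convex body $K$. The supremum is
\[
n\max\{R(K),\varrho(K)\},
\]
where $R(K)$ is the circumradius of $K$ and $\varrho(K)$ is the supremum of the sides of the rhombi in $K$ (Theorem~\ref{thm:body}). These results do not bear on the convex problem for powers of two.

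The main step is a structure theorem that is uniform in $n$ (Theorem~\ref{thm:reduction}). Suppose that the side $\ell$ of a simple equilateral polygon exceeds its circumradius, and let $\kappa$ be the number of convex vertices minus the number of reflex vertices. Then $\kappa\in\{3,4,5\}$, and the convex hull contains a convex $\kappa$-gon with all sides at least $\ell$. To prove this we look at the polygon from a point near its circumcentre, as in the radial sweeps of computational geometry. No side fits inside the triangle spanned by this point and another side. Hence every side with anything behind it has a vertex directly behind it. Counting these vertices inside and outside the polygon, and comparing with the rotation index, bounds $\kappa$ in both directions. Since $\kappa\equiv n\pmod 2$, the even case follows. The odd case needs, in addition, a sharp estimate for paths whose turns alternate.

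The visibility argument applies to any plane graph with straight edges of unit length, that is, to any matchstick graph. Geh\'er, Pach, Swanepoel and T\'oth~\cite[Problem~2]{gpst} asked for the maximum number $e_r(n)$ of edges of a matchstick graph on $n$ vertices in a disk of radius $r$. They gave upper and lower bounds for $r>1$, where $e_r(n)\geq 3n/2-O_r(1)$. We determine $e_r(n)$ exactly for $1/2<r<1$ and $n\geq8$, and find that it never exceeds $n+2$ in this range (Theorem~\ref{thm:matchstick}).

Section~\ref{sec:visibility} contains the definitions and the visibility lemma, and Section~\ref{sec:reduction} proves the structure theorem. Section~\ref{sec:examples} gives the constructions. Sections~\ref{sec:even} and~\ref{sec:odd} treat even and odd $n$, and Section~\ref{sec:matchstick} treats matchstick graphs.

\begin{figure}[t]
\centering
\begin{minipage}[b]{0.32\textwidth}\centering
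\begin{tikzpicture}[scale=2.2,line join=round]
\draw[fill=black!10,line width=0.5pt] (0,0)--(0.7071,0.7071)--(0.1,1.5017)--(0.05,0.5030)--(0,1.5017)--(-0.05,0.5030)--(-0.1,1.5017)--(-0.7071,0.7071)--cycle;
\end{tikzpicture}

\small (a) slit square, $n=8$
\end{minipage}\hfill
\begin{minipage}[b]{0.32\textwidth}\centering
\begin{tikzpicture}[scale=2.2,line join=round]
\draw[fill=black!10,line width=0.5pt] (0.0693,0.04)--(0,1.0376)--(-0.0693,0.04)--(-0.8986,-0.5188)--(0,-0.08)--(0.8986,-0.5188)--cycle;
\end{tikzpicture}

\small (b) star, $n=6$
\end{minipage}\hfill
\begin{minipage}[b]{0.32\textwidth}\centering
\begin{tikzpicture}[scale=3,line join=round]
\draw[fill=black!10,line width=0.5pt] (0,0)--(1,0)--(0.8269,0.9849)--(0.53,0.03)--(0.5,1.0295)--(0.47,0.03)--(0.1731,0.9849)--cycle;
\end{tikzpicture}

\small (c) comb, $n=7$
\end{minipage}
\caption{The simple equilateral polygons of Section~\ref{sec:examples}. Slit squares and combs approach the suprema for the diameter and for the disk. Stars are needed for some other convex bodies.}
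\label{fig:examples}
\end{figure}

\section{Simple Polygons and Radial Visibility}
\label{sec:visibility}

For a compact set $X$ in the plane, $D(X)$ is its diameter and $R(X)$ is its circumradius, the radius of the smallest closed disk containing it. The centre of that disk lies in $\conv X$. We have $D(X)\leq2R(X)$ and, by Jung's theorem, $R(X)\leq D(X)/\sqrt3$. A convex body is a compact convex set with nonempty interior. We often use the following elementary fact.
\begin{enumerate}[label=(T)]
\item A segment contained in a triangle is no longer than the longest side, and it is strictly shorter than the longest side unless it is itself a side.
\end{enumerate}

\begin{definition}
A \emph{simple $n$-gon} $P$ is a cyclic sequence of $n\geq3$ distinct points $p_0,\ldots,p_{n-1}$ whose sides $[p_i,p_{i+1}]$ are disjoint, except that consecutive sides share an endpoint. It is \emph{equilateral} if all sides have the same length $\ell$, and then $L(P)=n\ell$. A vertex is \emph{convex} or \emph{reflex} if its interior angle is less or greater than $\pi$, respectively. We write $\kappa(P)$ for the number of convex vertices minus the number of reflex vertices.
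\end{definition}

Straight angles are allowed. They do not occur when $\ell>R(P)$, since then $D(P)<2\ell$. In that case $\kappa(P)\equiv n\pmod2$.

\begin{definition}
A \emph{matchstick graph} $G$ consists of finitely many points, called vertices, and unit segments joining some pairs of them, called edges, such that the relative interior of an edge contains no vertex and meets no other edge. We identify $G$ with the union of its vertices and edges.
\end{definition}

The cycles of matchstick graphs are exactly the simple equilateral polygons with $\ell=1$.

\begin{definition}
A \emph{viewpoint} of a matchstick graph $G$ is an interior point $O$ of $\conv G$ that lies on no line through two vertices and is at distance less than $1$ from every vertex.
\end{definition}

If $R(G)<1$ and $G$ is not contained in a line, there are viewpoints arbitrarily close to the circumcentre. Fix a viewpoint $O$. The points \emph{behind} a point $x\neq O$ are the points $O+t(x-O)$ with $t>1$.

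\begin{definition}
An edge is \emph{exposed} if no point of $G$ lies behind a point of its relative interior. The number of exposed edges is denoted by $\sigma$. For a vertex $v$, let $\phi(v)$ be the first edge met by the open segment from $v$ to $O$, and put $\phi(v)=O$ if this segment meets no edge.
\end{definition}

The open segment from $v$ to $O$ contains no vertex and crosses edges transversally, so $\phi$ is well defined.

\begin{lemma}
\label{lem:visibility}
Let $O$ be a viewpoint of a matchstick graph $G$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Every edge that is not exposed equals $\phi(v)$ for some vertex $v$.
\item At least three vertices satisfy $\phi(v)=O$.
\item The cones with apex $O$ spanned by the exposed edges have disjoint interiors, and $\sigma\leq5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that the edge $e$ is not a value of $\phi$, and let $x$ be a relative interior point of $e$. The first point $y$ of $G$ behind $x$, if there is one, is not a vertex, since otherwise $\phi(y)=e$. Let $f(x)$ be the edge containing $y$, and put $f(x)=\infty$ if there is no such point.

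The segment $[x,y]$, or the whole ray from $x$ in the second case, has positive distance from all vertices and from all edges other than $e$ and $f(x)$. It is transversal to the edges that it meets. Hence $f$ is locally constant, and so it is constant on the relative interior of $e$. If its value were an edge $e'$, then $e$ would lie in the triangle $\conv(\{O\}\cup e')$. The two sides of this triangle at $O$ are shorter than $1$, so (T) would give $e=e'$, which is absurd. Thus the value is $\infty$, and $e$ is exposed.

(2) If at most two vertices satisfy $\phi(v)=O$, then some open half plane bounded by a line through $O$ contains none of them. As in (1), either all rays from $O$ into this half plane meet the same edge first, or none of them meets $G$. The first alternative is impossible because an edge subtends an angle less than $\pi$. The second is impossible because $O$ is interior to $\conv G$.

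(3) A ray from $O$ cannot meet the relative interiors of two exposed edges, since one intersection would be behind the other. Every edge is the strictly longest side of the triangle that it spans with $O$, so it subtends an angle greater than $\pi/3$. Hence $\sigma\leq5$.
\end{proof}

\section{Reduction to Convex Polygons}
\label{sec:reduction}

\begin{proposition}
\label{prop:count}
Let $P$ be a simple equilateral $n$-gon with side $1$, and let $O$ be a viewpoint of $P$. Then
\[
3\leq\kappa(P)\leq\sigma .
\]
\end{proposition}

\begin{proof}
Orient $P$ with its interior on the left. Put $\omega=1$ if $O$ is inside $P$ and $\omega=0$ otherwise. Call a side \emph{forward} if $O$ is to the left of its line and \emph{backward} otherwise, and let $n_+$ and $n_-$ be the numbers of sides of the two kinds. A vertex joining sides of different kinds is a \emph{fold}. Let $f_+$ and $f_-$ be the numbers of convex and reflex folds.

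Travel once round $P$, turning the tangent at each vertex through the exterior angle, which lies in $(-\pi,\pi)$. The tangent turns through $2\pi$ in total, and the radius vector from $O$ turns through $2\pi\omega$. The angle from the radius vector to the tangent is never a multiple of $\pi$ along a side. It passes a multiple of $\pi$ exactly once at each fold and at no other vertex, upwards at a convex fold and downwards at a reflex fold. Therefore
\begin{equation}
\label{eq:folds}
f_+-f_-=2-2\omega .
\end{equation}

Call a vertex $v$ \emph{inner} if the segment from $v$ to $O$ starts in the interior of $P$. Let $a$ and $b$ be the unit vectors from $v$ to its two neighbours, and let $V$ be the convex cone that they span. The neighbours are at distance less than $1$ from $O$, so $\langle O-v,a\rangle>0$ and $\langle O-v,b\rangle>0$. In particular $O-v\notin-V$. The points to the left of both sides at $v$, or to the right of both, are the interior points of $v+V$ and $v-V$. Consequently $v$ is a fold if and only if $O-v\notin V$. Near $v$, the interior of $P$ is the interior of $v+V$ if $v$ is convex, and the complement of $v+V$ if $v$ is reflex. This gives the following classification:
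\begin{itemize}
\item a vertex between two forward sides is convex and inner;
\item a vertex between two backward sides is reflex and not inner;
\item a fold is inner if and only if it is reflex.
\end{itemize}
The first class has $n_+-(f_++f_-)/2$ members and the second has $n_--(f_++f_-)/2$. If $m$ is the number of inner vertices, \eqref{eq:folds} now gives
\begin{equation}
\label{eq:index}
m=n_+-1+\omega,
\qquad
\kappa(P)=n_+-n_-+2-2\omega .
\end{equation}

The points immediately behind a backward side are inside $P$, and those immediately behind a forward side are outside. Thus no backward side is exposed. Moreover, $v$ is inner if $\phi(v)$ is a backward side, and is not inner if $\phi(v)$ is a forward side. If $\phi(v)=O$, then $v$ is inner exactly when $\omega=1$. Lemma~\ref{lem:visibility}(1),(2) therefore give
\[
m\geq n_-+3\omega,
\qquad
n-m\geq(n_+-\sigma)+3(1-\omega).
\]
By \eqref{eq:index} and $n=n_++n_-$, the first inequality is $\kappa(P)\geq3$ and the second is $\kappa(P)\leq\sigma$.
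\end{proof}

\begin{theorem}
\label{thm:reduction}
Let $P$ be a simple equilateral polygon with side $\ell>R(P)$. Then $\kappa=\kappa(P)$ belongs to $\{3,4,5\}$, and $\conv P$ contains a strictly convex $\kappa$-gon $Q$ all of whose sides have length at least $\ell$. If $P$ is not convex, $Q$ can be chosen with a side longer than $\ell$.
\end{theorem}

\begin{proof}
Scale so that $\ell=1$, choose a viewpoint $O$, and put $H=\conv P$. Proposition~\ref{prop:count} and Lemma~\ref{lem:visibility}(3) give $3\leq\kappa\leq\sigma\leq5$. Choose exposed sides $e_1,\ldots,e_\kappa$, in anticlockwise order about $O$. The cone spanned by $e_i$ meets $\partial H$ in an arc, running anticlockwise from $x_i$ to $y_i$, and these arcs do not overlap. The triangle $Ox_iy_i$ contains $e_i$, and $H$ lies in the open unit disk about $O$. By (T),
\begin{equation}
\label{eq:chords}
|x_i-y_i|\geq1,
\end{equation}
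with equality only if $e_i=[x_i,y_i]$.

We close the gaps between the arcs one at a time, preserving \eqref{eq:chords}. Suppose that $y_i\neq x_{i+1}$, with indices modulo $\kappa$. The points $x_i,y_i,x_{i+1},y_{i+1}$ are distinct and in cyclic order on $\partial H$, so the segments $[x_i,x_{i+1}]$ and $[y_i,y_{i+1}]$ have a common point $z$. The triangle inequality gives
\[
|x_i-x_{i+1}|+|y_i-y_{i+1}|\geq|x_i-y_i|+|x_{i+1}-y_{i+1}|\geq2 .
\]
One of the terms on the left exceeds $1$. Indeed, otherwise all four segments have length $1$ and contain $z$. Since $z$ differs from at least one of $x_i$ and $y_{i+1}$, the two unit segments issuing from that point coincide, and $y_i=x_{i+1}$, a contradiction. If the first term exceeds $1$, replace $y_i$ by $x_{i+1}$; if not, replace $x_{i+1}$ by $y_i$. This closes one gap, leaves the other gaps unchanged, and creates a chord longer than $1$.

When no gap remains, we have $\kappa$ points in cyclic order on $\partial H$ with consecutive distances at least $1$. No side of $H$ contains three of them, because $D(H)<2$. They are therefore the vertices of a strictly convex polygon $Q$. If a gap was closed, the last chord created is a side of $Q$ longer than $1$. If there was no gap and all sides of $Q$ have length $1$, then these sides are $e_1,\ldots,e_\kappa$, and $P=Q$ is convex.
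\end{proof}

\begin{remark}
By Jung's theorem, Theorem~\ref{thm:reduction} applies to every simple equilateral small polygon with $\ell>1/\sqrt3$. Applying \eqref{eq:reinhardt} to $Q$ gives $\ell\leq2\sin(\pi/2\kappa)$. In this range, Reinhardt's bound for the side thus holds without convexity, with $\kappa$ in place of $n$.
\end{remark}

\section{Examples}
\label{sec:examples}

We say that a convex body $K$ \emph{almost contains} a class of polygons if every neighbourhood of $K$ contains a member of the class. In that case $K$ contains copies of members of the class scaled by factors arbitrarily close to $1$.

Two of the constructions use the following operation. Take a convex polygon $Q$, and replace some of its sides by the legs of isosceles triangles erected outwards on them. Apart from the endpoints of its base, each triangle consists of points whose nearest point in $Q$ is interior to that base. The triangles therefore meet only at vertices of $Q$, and the resulting polygon is simple.

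\subsection{Slit rhombi}

\begin{lemma}
\label{lem:slit}
For every even $n\geq4$, a rhombus of side $\ell$ almost contains the simple equilateral $n$-gons of side $\ell$.
\end{lemma}

\begin{proof}
We may assume that $\ell=1$ and $n=4+2j$ with $j\geq1$. Let the rhombus be $ABCX$, with $|A-C|\geq\sqrt2$. Rotate $BA$ about $B$ and $XA$ about $X$ outwards through the same small angle, so that $A$ splits into two points $A'$ and $A''$. The pentagon $A'BCXA''$ is convex. Consider the rectangle of height $1$ erected inwards on $A'A''$. Its two new corners are close to an interior point of the diagonal $AC$, so it meets the boundary of the pentagon only in $A'A''$. Divide $A'A''$ into $j$ equal parts, and replace each part by the unit legs of an isosceles triangle inside the rectangle. The result is a simple equilateral $n$-gon, and its convex hull tends to the rhombus as the angle of rotation tends to zero.
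\end{proof}

\subsection{Stars}

\begin{lemma}
\label{lem:star}
For every even $n\geq6$, a convex body $K$ almost contains the simple equilateral $n$-gons of side $R(K)$.
\end{lemma}

\begin{proof}
Assume that the circumcircle of $K$ is the unit circle about the origin. Then $K$ contains either two opposite unit vectors or three unit vectors that lie in no closed half circle. In both cases we can choose $n/2$ distinct unit vectors $w_i$, arbitrarily close to $K$, that lie in no closed half circle. Let $Q$ be the convex polygon defined by $\langle x,w_i\rangle\leq\varepsilon$ for all $i$, and erect an isosceles triangle with unit legs on each of its $n/2$ sides. As $\varepsilon\to0$, the vertices of the resulting polygon tend to the origin and to the points $w_i$.
\end{proof}

For small $\varepsilon$ these polygons have $\kappa=0$. Hence the hypothesis of Theorem~\ref{thm:reduction} cannot be weakened to $\ell>cR(P)$ for any $c<1$.

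\subsection{Combs}

Let $K_*$ be the convex hull of the points
\[
(0,0),\quad(1,0),\quad\Bigl(\frac34,\frac{\sqrt{15}}4\Bigr),\quad\Bigl(\frac12,1\Bigr),\quad\Bigl(\frac14,\frac{\sqrt{15}}4\Bigr).
\]
Its diameter is $\sqrt{3/2}$, and it lies in the disk of radius $\sqrt{2/5}$ about
\begin{equation}
\label{eq:centre}
O_*=\Bigl(\frac12,\frac{\sqrt{15}}{10}\Bigr).
\end{equation}

\begin{lemma}
\label{lem:comb}
For every odd $n\geq5$, the body $K_*$ almost contains the simple equilateral $n$-gons of side $1$.
\end{lemma}

\begin{proof}
Let $Q$ be the convex polygon whose vertices are $(0,0)$, $(1,0)$ and $(n-3)/2$ points of the parabola $y=\varepsilon x(1-x)$ with $|x-\frac12|<\varepsilon$. Erect an isosceles triangle with unit legs on every side of $Q$ except the unit base. This gives a simple equilateral $n$-gon. As $\varepsilon\to0$, the outer normals of the replaced sides tend to $(0,1)$. Every vertex therefore tends to $(\frac12,0)$ or to one of the five points above.
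\end{proof}

\section{Polygons with an Even Number of Sides}
\label{sec:even}

For a convex body $K$, let $\varrho(K)$ be the supremum of the side lengths of the rhombi contained in $K$.

\begin{theorem}
\label{thm:body}
Let $K$ be a plane convex body and let $n\geq6$ be even. The supremum of the perimeters of the simple equilateral $n$-gons contained in $K$ is
\[
n\max\{R(K),\varrho(K)\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:slit} and~\ref{lem:star}. For the upper bound, let $P\subset K$ have side $\ell>R(K)$. Then $\kappa(P)$ is even, so Theorem~\ref{thm:reduction} gives a strictly convex quadrilateral $Q\subset K$ with all sides at least $\ell$.

In each pair of opposite sides of $Q$, choose one whose two angles have sum at least $\pi$. The chosen sides are adjacent; call them $AB$ and $BC$. The parallelogram with vertices $A,B,C,A+C-B$ has angles at $A$ and $C$ no larger than those of $Q$, so it lies in $Q$. It contains a rhombus of side $\ell$ with a vertex at $B$. Hence $\ell\leq\varrho(K)$.
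\end{proof}

\begin{remark}
Both terms are needed. For the unit disk, $\varrho=\sqrt2>R$. For an equilateral triangle of side $1$, a rhombus inside it has diagonals $d_1,d_2\leq1$ and at most half its area, so $d_1d_2\leq\sqrt3/4$. Then $d_1^2+d_2^2\leq1+d_1^2d_2^2\leq19/16$, and $\varrho^2\leq19/64<1/3=R^2$.
\end{remark}

\begin{theorem}
\label{thm:even}
Let $n\geq4$ be even. The supremum of the perimeter is $n/\sqrt2$ over simple equilateral small $n$-gons, and $n\sqrt2$ over simple equilateral $n$-gons in a disk of unit radius. Each supremum is attained only for $n=4$, and only by a square.
\end{theorem}

\begin{proof}
Let $P$ have side $1$, and suppose that $D(P)\leq\sqrt2$. Jung's theorem gives $R(P)<1$, so Theorem~\ref{thm:reduction} applies, with $\kappa(P)=4$. Any quadrilateral $Q$ that it provides has sides at least $1$ and diameter at most $\sqrt2$, so it has no obtuse angle. Thus $Q$ is a rectangle, and then a unit square. By the last assertion of Theorem~\ref{thm:reduction}, $P$ is convex. Hence $n=4$, and $P$ is a rhombus of diameter at most $\sqrt2$, that is, a square.

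It follows that $2R(P)\geq D(P)>\sqrt2\,\ell$ for every simple equilateral $n$-gon other than a square. Lemma~\ref{lem:slit}, applied to a square, shows that both bounds are sharp.
\end{proof}

\section{Polygons with an Odd Number of Sides}
\label{sec:odd}

We argue by contradiction. In Subsections~\ref{subsec:hooks}--\ref{subsec:descent}, $P$ is a simple equilateral $n$-gon with side $1$ and $n\geq5$ such that
\begin{equation}
\label{eq:hypothesis}
D(P)^2\leq\frac32
\qquad\text{or}\qquad
R(P)^2\leq\frac25 .
\end{equation}
In both cases $D(P)^2\leq8/5$. Put
\[
\alpha=\arccos\frac14\approx75.5^\circ,
\qquad
\gamma=\pi-2\alpha=2\arcsin\frac14\approx29.0^\circ .
\]
These are the base angle and the tip angle of the limiting comb with five sides.

\subsection{Openings and hooks}
\label{subsec:hooks}

The \emph{opening} $\angle v\in(0,\pi)$ of a vertex $v$ is the unsigned angle between its two sides. A side is a \emph{hook} if its endpoints are both convex or both reflex.

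\begin{lemma}
\label{lem:openings}
We have $\kappa(P)=3$, every opening is at most $\alpha$, and
\begin{equation}
\label{eq:anglesum}
\sum_{v\ \mathrm{convex}}\angle v-\sum_{v\ \mathrm{reflex}}\angle v=\pi .
\end{equation}
\end{lemma}

\begin{proof}
By Jung's theorem, Theorem~\ref{thm:reduction} applies. If $\kappa(P)\geq4$, the polygon $Q$ has an angle of at least $\pi/2$, and $D(P)^2\geq2$. Hence $\kappa(P)=3$. The interior angle at a reflex vertex is $2\pi-\angle v$, and the interior angles sum to $(n-2)\pi$. So the left side of \eqref{eq:anglesum} is $(\kappa(P)-2)\pi=\pi$.

The two neighbours of $v$ are at squared distance $2-2\cos\angle v\leq8/5$. They therefore form an acute triangle with $v$, and its squared circumradius is $1/(2+2\cos\angle v)$. Either inequality in \eqref{eq:hypothesis} gives $\cos\angle v\geq1/4$.
\end{proof}

\begin{lemma}
\label{lem:hook}
If the endpoints of a hook have openings $a\geq b$, then
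\[
2a+b>\pi,
\qquad
b>\gamma,
\qquad
a+b>\alpha+\gamma .
\]
\end{lemma}

\begin{proof}
The two sides adjacent to the hook leave it into the same half plane, at acute angles. Their rays meet at a point $z$, which spans with the hook a triangle with angles $a$, $b$ and $\pi-a-b$. If $a\leq\pi-a-b$, the hook is a longest side of this triangle, so $z$ lies on both adjacent sides. This is impossible, as they are not consecutive. Hence $2a+b>\pi$. The other two inequalities follow from $a\leq\alpha$ and $\pi=2\alpha+\gamma$.
\end{proof}

\subsection{Zigzags}

A \emph{zigzag} is a path $q_0,q_1,\ldots,q_{m+1}$ of consecutive vertices of $P$ in which $q_1,\ldots,q_m$ are alternately convex and reflex, starting with either type. After a reflection we may assume that the path turns right at $q_1$. Write
\[
u(\theta)=(\cos\theta,\sin\theta),
\qquad
w(\theta)=(\sin\theta,-\cos\theta)=-u'(\theta).
\]
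Then $q_{i+1}-q_i=(-1)^iu(\theta_i)$ for real numbers $\theta_0,\ldots,\theta_m$ satisfying
\begin{equation}
\label{eq:theta}
\theta_i-\theta_{i-1}=(-1)^{i-1}\angle q_i .
\end{equation}
Thus $\theta_i$ rises at odd steps and falls at even steps. Let $I_i$ be the closed interval with endpoints $\theta_{i-1}$ and $\theta_i$. For both parities of $i$,
\begin{equation}
\label{eq:steps}
s_i:=q_{i+1}-q_{i-1}=\int_{I_i}w(\theta)\,d\theta .
\end{equation}

\begin{lemma}
\label{lem:range}
In a zigzag, $|\theta_k-\theta_j|<\pi/2$ for all $j$ and $k$.
\end{lemma}

\begin{proof}
Otherwise choose a counterexample $j<k$ with $k-j$ minimal. The interval $I$ with endpoints $\theta_j$ and $\theta_k$ contains all the intermediate $\theta_i$, and its length satisfies $\pi/2\leq|I|<\pi/2+\alpha<\pi$. It is covered by the intervals $I_i$ with $j<i\leq k$ and $i$ of one parity: odd if $\theta_k>\theta_j$, and even otherwise. The sum of the corresponding vectors $s_i$ telescopes to a difference of two vertices. If $\bar\theta$ is the midpoint of $I$, then by \eqref{eq:steps} the component of this sum along $w(\bar\theta)$ is at least
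\[
\int_I\cos(\theta-\bar\theta)\,d\theta=2\sin\frac{|I|}2\geq\sqrt2 .
\]
This contradicts $D(P)^2\leq8/5$.
\end{proof}

\begin{lemma}
\label{lem:peak}
In a zigzag, suppose that $0<j<k\leq m$, that $k$ is even, and that both $\theta_j-\theta_0$ and $\theta_j-\theta_k$ are at least $\gamma$. If $\delta$ is either of these differences, then
\[
|q_{k+1}-q_0|^2\geq\frac54+\sin\Bigl(\delta-\frac\gamma2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $h\geq2$ be even. Since $|q_{h+1}-q_h|=|q_{h-1}-q_h|$,
\[
|q_{h+1}-q_0|^2-|q_{h-1}-q_0|^2=2\langle q_h-q_0,s_h\rangle
=2\sum_{i<h,\ i\ \mathrm{odd}}\langle s_i,s_h\rangle .
\]
Summing over even $h\leq k$ and using \eqref{eq:steps}, we obtain
\[
|q_{k+1}-q_0|^2
=1+2\sum_{\substack{i<h\leq k\\ i\ \mathrm{odd},\ h\ \mathrm{even}}}
\int_{I_i}\int_{I_h}\cos(\theta-\theta')\,d\theta'\,d\theta .
\]
The integrand is positive by Lemma~\ref{lem:range}. The intervals $I_i$ with odd $i\leq j$ cover $[\theta_0,\theta_j]$, and the intervals $I_h$ with even $h\in(j,k]$ cover $[\theta_k,\theta_j]$. As the integrand is symmetric, the sum is at least its integral over $[\theta_j-\delta,\theta_j]\times[\theta_j-\gamma,\theta_j]$. Therefore
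\[
|q_{k+1}-q_0|^2\geq1+8\sin\frac\gamma2\,\sin\frac\delta2\,\cos\frac{\delta-\gamma}2
=\frac54+\sin\Bigl(\delta-\frac\gamma2\Bigr),
\]
where we used $\sin(\gamma/2)=1/4$.
\end{proof}

\subsection{A zigzag that starts with a hook}
\label{subsec:descent}

\begin{proposition}
\label{prop:descent}
If the first side $[q_0,q_1]$ of a zigzag is a hook, then
\[
\theta_j-\theta_k<\gamma\qquad(1\leq j<k\leq m).
\]
\end{proposition}

\begin{proof}
Suppose not. Take the least $k$ for which the inequality fails for some $j$, and choose $j\in[1,k)$ with $\theta_j$ maximal. Minimality forces $\theta_k<\theta_{k-1}$, so $k$ is even. Lemma~\ref{lem:hook} gives $\theta_1-\theta_0=\angle q_1>\gamma$. Using minimality again,
\begin{equation}
\label{eq:between}
\theta_0<\theta_1-\gamma<\theta_i\leq\theta_j\qquad(1\leq i<k).
\end{equation}
Lemma~\ref{lem:peak}, with $\delta=\theta_j-\theta_0\in(\gamma,\pi/2)$, gives $D(P)^2>3/2$. By \eqref{eq:hypothesis}, it remains to prove that $R(P)^2>2/5$.

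Since $8/5-5/4=7/20<\sin(\pi/8)$, Lemmas~\ref{lem:range} and~\ref{lem:peak} give
\begin{equation}
\label{eq:smallpeak}
\max\{\theta_j-\theta_0,\ \theta_j-\theta_k\}<\frac\pi8+\frac\gamma2<\frac\pi4 .
\end{equation}
In particular $\angle q_1<\pi/4$. By Lemma~\ref{lem:hook}, the larger opening of a hook exceeds $\pi/3$, so here it is $\angle q_0$. Hence $2\angle q_0+\angle q_1>\pi$ and $\angle q_0>3\pi/8$.

Let $q_{-1}$ be the other neighbour of $q_0$, and move $P$ by a rotation and a translation so that $q_0=(0,0)$ and $q_{-1}=(1,0)$. The path turns right at $q_0$, as it does at $q_1$, so we may take $\theta_0=\angle q_0\leq\alpha$. Then
\begin{equation}
\label{eq:high}
\theta_j\geq\angle q_0+\angle q_1>\alpha+\gamma=\frac\pi2+\frac\gamma2 .
\end{equation}
By \eqref{eq:between}, \eqref{eq:smallpeak} and \eqref{eq:high}, all of $\theta_0,\ldots,\theta_k$ lie in $(3\pi/8,3\pi/4)$.

We compare $q_{k+1}$ with the tip
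\[
z=u(\alpha)+\Bigl(\frac12,0\Bigr)=\Bigl(\frac34,\frac{\sqrt{15}}4\Bigr)
\]
of the limiting comb. With $O_*$ as in \eqref{eq:centre}, we have $z-O_*=\sqrt{2/5}\,u(\psi)$, where $\psi$ is the acute angle with $\tan\psi=3\sqrt{15}/5$. Since $1<\tan\psi<1+\sqrt2$, we have $\pi/4<\psi<3\pi/8$. Thus $\langle w(\theta),u(\psi)\rangle=\sin(\theta-\psi)$ is positive on $I_1,\ldots,I_k$. Now $q_{k+1}=u(\theta_0)+s_2+s_4+\cdots+s_k$, and the intervals $I_2,I_4,\ldots,I_k$ cover $[\theta_j-\gamma,\theta_j]$. Consequently
\begin{equation}
\label{eq:beyond}
\begin{aligned}
\langle q_{k+1},u(\psi)\rangle
&\geq\cos(\theta_0-\psi)+\frac12\sin\Bigl(\theta_j-\frac\gamma2-\psi\Bigr)\\
&>\cos(\alpha-\psi)+\frac12\cos\psi=\langle z,u(\psi)\rangle .
\end{aligned}
\end{equation}
The second inequality uses $\psi<\theta_0\leq\alpha$ and $\pi/2<\theta_j-\gamma/2<\pi/2+\psi$.

The points $q_0$, $q_{-1}$ and $z$ are at distance $\sqrt{2/5}$ from $O_*$, and $5O_*=2q_0+q_{-1}+2z$. The unit vectors $\nu_0$ and $\nu_{-1}$ from $O_*$ towards $q_0$ and $q_{-1}$ therefore satisfy $2\nu_0+\nu_{-1}+2u(\psi)=0$. It follows that
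\[
2\langle q_0-x,\nu_0\rangle+\langle q_{-1}-x,\nu_{-1}\rangle+2\langle q_{k+1}-x,u(\psi)\rangle
\]
does not depend on the point $x$. At the circumcentre of $P$ it is at most $5R(P)$. At $x=O_*$ it exceeds $5\sqrt{2/5}$, by \eqref{eq:beyond}. Hence $R(P)^2>2/5$, contradicting \eqref{eq:hypothesis}.
\end{proof}

\subsection{The sharp bounds}

\begin{theorem}
\label{thm:odd}
Let $n\geq5$ be odd. The supremum of the perimeter is $n\sqrt{2/3}$ over simple equilateral small $n$-gons, and $n\sqrt{5/2}$ over simple equilateral $n$-gons in a disk of unit radius. Neither supremum is attained.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:comb}. It remains to show that no simple equilateral $n$-gon $P$ with side $1$ satisfies \eqref{eq:hypothesis}. Suppose that one does. Counting the endpoints of the sides shows that the number of convex hooks minus the number of reflex hooks is $\kappa(P)=3$.

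There is no reflex hook. Otherwise, going round $P$, some convex hook $[q_0,q_1]$ is followed by a reflex hook $[q_m,q_{m+1}]$ with no hook between them. Then $q_0,\ldots,q_{m+1}$ is a zigzag with $m\geq2$ even. Lemma~\ref{lem:hook} gives $\theta_{m-1}-\theta_m=\angle q_m>\gamma$, contrary to Proposition~\ref{prop:descent}.

Thus there are exactly three hooks, all convex. Since $n\geq5$, there is a reflex vertex. Call a maximal run of at least two consecutive convex vertices a \emph{block}. The sizes of the blocks are $(4)$, $(3,2)$ or $(2,2,2)$. By Lemma~\ref{lem:hook}, blocks of sizes $2$, $3$ and $4$ contribute more than
\[
\alpha+\gamma,\qquad\alpha+2\gamma,\qquad2\alpha+2\gamma,
\]
respectively, to the left side of \eqref{eq:anglesum}.

Let $q_0,q_1$ be the last two vertices of a block. The vertices $q_2,\ldots,q_m$ between its end and the next start of a block alternate, beginning and ending with a reflex vertex. By \eqref{eq:theta}, they contribute $\theta_m-\theta_1$ to \eqref{eq:anglesum}, and this exceeds $-\gamma$ by Proposition~\ref{prop:descent}. There is one such run after each block. In the three cases, the left side of \eqref{eq:anglesum} is therefore strictly greater than
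\[
(2\alpha+2\gamma)-\gamma=\pi,
\qquad
(2\alpha+3\gamma)-2\gamma=\pi,
\qquad
(3\alpha+3\gamma)-3\gamma>\pi .
\]
Each case contradicts \eqref{eq:anglesum}.
\end{proof}

\begin{remark}
The fact that the suprema are not attained for $n\geq5$ has a local counterpart. Let $P$ be a simple polygon that is not convex and has no straight angle. Connelly, Demaine and Rote~\cite{cdr} proved that its vertices can be given velocities that preserve the side lengths to first order and strictly increase all other distances between vertices. The side constraints are independent at $P$, since $P$ is not contained in a line. The opposite velocities are therefore tangent to a motion with fixed sides. If $P$ is equilateral, then $D(P)>\ell$ by Theorems~\ref{thm:even} and~\ref{thm:odd}, so this motion decreases the diameter. After rescaling, we see that no such polygon is a local maximiser of perimeter among equilateral small polygons. In particular none satisfies the criterion of~\cite{ayala}.
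\end{remark}

\section{Matchstick Graphs in a Disk}
\label{sec:matchstick}

Let $e_r(n)$ be the maximum number of edges of a matchstick graph on $n$ vertices in a closed disk of radius $r$. Write $r_k=1/(2\sin(\pi/k))$, so that $r_2=1/2$, $r_3=1/\sqrt3$, $r_4=1/\sqrt2$, $r_5=0.8506\ldots$ and $r_6=1$.

\begin{theorem}
\label{thm:matchstick}
For $n\geq8$ and $1/2<r<1$,
\[
e_r(n)=
\begin{cases}
n-1,& 1/2<r\leq r_3,\\
n,& r_3<r<r_4,\\
n+1,& r_4\leq r<r_5,\\
n+2,& r_5\leq r<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $G$ be such a graph, with $e$ edges, and suppose that $r<r_{k+1}$, where $2\leq k\leq5$. If $G$ lies on a line, then $e\leq n-1$. Otherwise choose a viewpoint at distance less than $r_{k+1}$ from every vertex. An edge that subtends an angle $\beta$ at the viewpoint lies in an isosceles triangle with apex angle $\beta$ and legs shorter than $r_{k+1}\leq1$. By (T), the base of this triangle has length at least $1$, so $\beta>2\pi/(k+1)$. Lemma~\ref{lem:visibility}(3) gives $\sigma\leq k$, and Lemma~\ref{lem:visibility}(1),(2) give $n\geq(e-\sigma)+3$. Hence
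\[
e\leq n-3+k .
\]
This proves the upper bounds for $r\neq r_3$. If $r=r_3$ and $e\geq n$, then $G$ contains a cycle. By Theorems~\ref{thm:even} and~\ref{thm:odd} the cycle is a triangle, which must be inscribed in the disk. The triangle and the three remaining caps contain no unit segment other than its sides. So $e=3$, a contradiction.

For the lower bounds, $n-1$ nearly parallel unit segments with a common endpoint fit in any disk of radius greater than $1/2$. For $r>r_3$, take a unit triangle concentric with the disk, and add $n-3$ pendant edges at one vertex, just outside one of its sides.

For the last two cases, let $ABCX$ be a unit rhombus whose diagonal $AC$ has length $d\in[\sqrt2,\sqrt3)$, and let $M$ be its centre. Let $T$ be the point on the same side of $AC$ as $B$ with $|T-A|=1$ and $|T-M|=1/2$, and put $T'=2M-T$. Then
\[
\cos\angle BAC=\frac d2<\frac{3+d^2}{4d}=\cos\angle TAC<1 .
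\]
The angles of the rhombus at $B$ and $X$ are at least $\pi/2$. So every unit segment from $A$ whose direction is strictly between $AB$ and $AX$ ends in the interior of the rhombus. Hence $A,T,T',C$ is a simple path of three unit segments across the rhombus. Together with the sides it forms a matchstick graph with $6$ vertices and $7$ edges. Any number of pendant edges can be added at $A$, in directions strictly between $AT$ and $AB$.

Taking the rhombus to be a square gives $n+1$ edges in a disk of radius $r_4$. Finally, let $A,B,C$ be consecutive vertices of a regular unit pentagon. Then $d=(1+\sqrt5)/2$, and $X=A+C-B$ is interior to the pentagon. Adding the other two vertices and three sides of the pentagon gives $8$ vertices and $10$ edges. With pendant edges, this gives $n+2$ edges in a disk of radius $r_5$.
\end{proof}

\end{document}
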